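# How early can a followee be? Tight query bounds for tracing cascades on power-law networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user who wants to hear about a cascade early should follow someone who joins it early, and finding such a person costs queries. Zhao, Lui, Towsley and Guan proposed spending the queries on high degree nodes. We determine how far this strategy can be improved. The network is a configuration model with n nodes, minimum degree at least three and power-law exponent 2 < γ < 3. A cascade starts at a uniformly random node, and a query returns one node's join time. Following the q nodes of highest degree gives a delay of order $(n/q)^{(\gamma-2)/(\gamma-1)}$. We prove that no adaptive algorithm does essentially better, even if it knows the whole topology, until q reaches a threshold. The threshold is $\Theta(n^{1/\gamma})$ for random walk cascades. It is $n^{(3-\gamma)/2+o(1)}$ for continuous-time susceptible-infective cascades, with delay counted in earlier infections. Above the threshold, a simple algorithm that knows the topology finds the origin itself.

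**Keywords:** Followee selection; Outbreak detection; Source identification; Query complexity

## 1. Introduction

On an online social network, a user learns of a cascade when one of her followees joins it. Zhao et al. [1] asked how a third party with few API queries should choose these followees. Their reward for a cascade is its size divided by one plus the delay. They observed that high degree nodes tend to join early, and argued from the birthday paradox that a random walk sampler soon meets a cascade on a power-law network.

Meeting a cascade does not settle how small the delay can be. A query also returns a time stamp, and every participant other than the origin has a neighbour who joined earlier. An algorithm could follow the stamps backwards, or compare the stamps of distant nodes to infer where the cascade began. Since paths in these networks are short, one might expect this to beat sampling by a wide margin.

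We show that it gains almost nothing until the query budget is polynomially large. We consider configuration models with exponent 2 < γ < 3 and minimum degree at least three, and cascades with a uniformly random origin. Let

$$L(q)=(n/q)^{(\gamma-2)/(\gamma-1)}.$$

The q nodes of highest degree achieve delay O(L(q)), while a q-step random walk sampler has delay $\Omega((n/q)^{\gamma-2})$. Table 1 gives the best possible delay for two diffusion models of [1], the random walk (RW) model and the susceptible-infective (SI) model. For SI, we use continuous time stamps and count delay in earlier infections.

**Table 1.** Optimal delay with q queries and known topology. The RW bounds hold with probability 1 − ε, and the SI bounds with probability tending to one.

| Model | Threshold for q | Delay below it | Delay above it |
|---|---|---|---|
| RW | $\Theta(n^{1/\gamma})$ | $\Theta(L(q))$ | 0 |
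| SI | $n^{(3-\gamma)/2+o(1)}$ | $L(q)\,n^{o(1)}$ | 0 |

For example, take SI with γ = 2.5. With $n^{0.26}$ queries one finds the origin. With $n^{0.24}$ queries one finds none of the first $n^{1/4}$ participants. The lower bounds give the algorithm the topology for free, so they apply to every crawler.

The obstacle is the hubs themselves. At some point the cascade reaches a hub that accounts for nearly all later time stamps. What happened before that point can be seen only from nodes that are hard to guess. We make this precise with birthday bounds on independent copies of the early history.

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 gives the basic estimates and the algorithm. Sections 5 and 6 treat the RW and SI models, and Section 7 discusses limitations.

## 2. Related work

Sensor selection for outbreak detection has been studied with complete data [2] and through the friendship paradox [3]. Zhao et al. [1] made the query cost explicit, but gave no lower bound for general algorithms. High degree nodes can be found without knowing the topology [4]. Our lower bounds apply to any such method, however it is combined with time stamps.

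Locating a source from observed infection times was studied by Pinto et al. [5]. Sharp results for adaptive queries are known on the path with Gaussian delays [6], and on Erdős–Rényi graphs with deterministic delays [7]. Choi et al. [8] bound the budget on regular trees, for queries that ask a node about the source. We know of no earlier polynomial lower bound for adaptive time queries against a random SI cascade on a power-law random graph.

The first-visit times of a random walk are Aldous's hard instance for local search [9]. He also introduced the method of sampling and then descending, which uses $O(\sqrt{n\Delta})$ queries at maximum degree Δ. That bound exceeds $n^{3/4}$ on our networks. Later lower bounds compare pairs of walks that share a segment [10, 11], and Section 5 borrows this idea. The general bound of Brânzei and Recker [11] decays exponentially in the ratio of stationary probabilities, so it gives nothing for the simple walk on a power-law graph.

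Our algorithm is Aldous's descent combined with the preference for high degree neighbours of Adamic et al. [12]. The growth of SI cascades on these graphs, and the ancestor probabilities used in Section 6.1, are studied by Bhamidi et al. [13]. Deijfen and van der Hofstad [14] showed that one of two competing infections takes almost the whole graph, which motivates Lemma 4. We prove the versions that we need.

## 3. Problem definition

In this section, we specify the network, the cascades and the queries.

### 3.1. Terminology and notations

Fix 2 < γ < 3 and put **a = γ − 2**. Node $v\in V=\{1,\dots,n\}$ has $d_v\ge3$ half-edges, where $d_v\asymp(n/v)^{1/(1+a)}$ and $M=\sum_v d_v$ is even. The network G is obtained by matching the half-edges uniformly at random. Loops and parallel edges are kept.

Let $\Delta=\max_v d_v$, so that $\Delta\asymp n^{1/(1+a)}$ and $\Delta^a\asymp n/\Delta$. Write $\mathrm{vol}(U)=\sum_{v\in U}d_v$ and $V_x=\{v:d_v\ge x\}$. Summation gives $M\asymp n$ and

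$$|V_x|\asymp nx^{-1-a},\qquad \mathrm{vol}(V_x)\asymp nx^{-a}\qquad(1\le x\le\Delta).\tag{1}$$

It also gives, for all x ≥ 1,

$$\sum_v d_v\min(d_v,x)=O(nx^{1-a}),\quad \sum_v d_v^{1+a}=O(n\ln n),\quad \sum_v d_v^2=O(\Delta^2).\tag{2}$$

The positive constants c and C may change between lines, and n is always large. "W.h.p." means with probability 1 − o(1) over the network, the cascade and the algorithm. We set $\omega=(\ln\ln n)^2$.

### 3.2. Diffusion models

A cascade starts at time 0 from a uniformly random *origin* and runs indefinitely. Node u joins at time $t_u$.

- **RW model.** At each step, an object leaves its current node along a uniformly random half-edge. The time $t_u$ is its first visit to u, and the *delay* of u is $t_u$.
- **SI model.** Each half-edge e has an independent Exp(1) weight $w_e$. It *fires* $w_e$ time units after its node is infected, and infects the other endpoint if that node is susceptible. The *delay* of u is the number of nodes infected before u.

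In the SI model, the next infection uses a uniformly random edge between an infected and a susceptible node. So the order of infections is that of the SI model in [1], and our delay is the step count used there.

### 3.3. Followee selection with a query budget

**Definition 1 (Early followee problem).** An algorithm is given G. It makes at most q adaptive, possibly randomized queries, and a query to u returns $t_u$. Its *delay* is the least delay of a queried node.

A followee chosen without being queried is counted as one more query. For a single cascade, the reward of [1] is then a fraction 1/(1 + delay) of the optimum.

If a query reports several cascades that are independent given G, our lower bounds apply to each one, because the others can be simulated. In proving lower bounds, we fix the algorithm's random bits.

## 4. Exploring the network and a descent algorithm

In this section, we collect estimates on the growth of a cascade, evaluate two non-adaptive strategies, and state the algorithm.

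### 4.1. Exposing edges one at a time

We reveal the matching only as it is needed. When a process uses an unpaired half-edge, we choose its partner uniformly among the other unpaired half-edges. We call the partner's node a *draw*. A uniformly random origin also counts as a draw. While at most n/2 pairs are exposed,

$$P(\text{draw}=v\mid\text{past})\le d_v/n.\tag{3}$$

If no node of U has been reached, every draw other than an origin satisfies

$$P(\text{draw}\in U\mid\text{past})\ge \mathrm{vol}(U)/M.\tag{4}$$

Write $v_1,v_2,\dots$ for the draws and $s_j=\sum_{i\le j}d_{v_i}$. If a process stops, our statements concern the draws that take place.

We use the following Chernoff bound. If adapted variables in [0, b] have conditional means summing to at most μ, then their sum exceeds y ≥ 6μ with probability at most $2^{-y/b}$.

**Lemma 1 (Coincidences and total degree).** *For draws satisfying (3) and 0 < δ ≤ 1:*

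*(i) two of the first j draws coincide with probability $O((j\Delta/n)^2)$;*

*(ii) $P(s_j>(j/\delta)^{1/a})=O(\delta)$.*

*Proof.* Two given draws coincide with probability at most $\sum_v(d_v/n)^2$, which gives (i). For (ii), put $x=(j/\delta)^{1/a}$. If $s_j>x$, then $\sum_{i\le j}\min(d_{v_i},x)\ge x$. This sum has mean $O(jx^{1-a})=O(\delta x)$ by (2). □

**Lemma 2 (Typical growth).** *Let $W(y)=\min\{y^{1/a},n^{1-a}y^a\}$. There is $c_0>0$ such that w.h.p. the draws of a cascade satisfy, for all j ≤ n/2:*

*(i) $\sum_{i\le j}d_{v_i}^a\le j\ln^3n$;*

*(ii) $\mathrm{vol}(\{v_1,\dots,v_j\})\ge c_0W(j/\omega)$;*

*(iii) every z with $jd_z\ge4M\ln n$ is among $v_1,\dots,v_j$.*

*Proof.* The sum in (i) has mean O(j ln n). So it exceeds $\frac12j\ln^3n$ with probability $O(\ln^{-2}n)$. A union bound over dyadic values of j gives (i).

For (ii), fix a power of two x ≤ Δ. By (1) and (4), the first $\omega x^a$ draws miss $V_x$ with probability at most $e^{-c\omega}$. The first ωn/x draws miss a given node of $V_x$ with probability at most $e^{-c\omega}$. By Markov's inequality, they miss half the volume of $V_x$ with probability at most $2e^{-c\omega}$. W.h.p. none of these O(ln n) events occurs.

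Now put y = j/ω. For $1\le y\le\Delta^a$, use the first statement with $x\asymp y^{1/a}$. For y ≥ 2n/Δ, use the second with $x\asymp n/y$. Any gap between these ranges has constant ratio, and the case y < 1 is trivial.

Finally, (4) shows that j draws miss z with probability at most $e^{-(j-1)d_z/M}$. A union bound over z gives (iii). □

**Lemma 3 (Speed of the walk).** *An RW cascade makes at least T/4 draws after the origin in its first T ≤ n/2 steps, except with probability $O((T\Delta/n)^2)+e^{-T/288}$.*

*Proof.* While the draws are distinct, the exposed edges form a tree. Each step then moves away from the origin with probability at least 2/3. The distance reached is at most the number of draws after the origin. Apply Lemma 1(i) and Hoeffding's inequality. □

### 4.2. Two non-adaptive strategies

**Proposition 1 (Hubs and the random walk sampler).** *Let q → ∞ with q = o(n), and fix ε > 0. In both models, each of the following holds with probability at least 1 − ε:*

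*(i) querying the q nodes of highest degree gives delay $O_\varepsilon(L(q))$;*

*(ii) querying an independent q-step random walk from a uniform node gives delay $\Omega_\varepsilon((n/q)^a)$.*

*Proof.* The top q nodes have volume of order n/L(q). By (4), they are reached within KL(q) draws, except with probability $e^{-cK}$. Note that L(q) → ∞ and L(q) = o(n/Δ). In SI these draws are distinct w.h.p., so the cascade does not stop before making them. In RW they take O(KL(q)) steps w.h.p. by Lemma 3. This proves (i).

For (ii), expose the sampler first and let U be its node set. By (2) and (3),

$$E\,\mathrm{vol}(U)\le\sum_v d_v\min\{1,(q+1)d_v/n\}=O(n(q/n)^a).$$

Until the cascade enters U, and while at least n/2 nodes are untouched, each newly infected node lies in U with probability at most vol(U)/n. So for k = o(n), the first k infected nodes meet U with probability $O(k(q/n)^a)$. □

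### 4.3. Descending from the earliest hub

One algorithm attains both thresholds.

> **Algorithm 1. Hub descent**
>
> **Input:** Network G and degree threshold D.
>
> 1. Query every node of $V_D$. Let u be the earliest.
> 2. Query the neighbours of u in decreasing order of degree, until some neighbour v has $t_v<t_u$.
> 3. If there is one, set u = v and go to Step 2. Otherwise return u.

If the cascade reaches $V_D$, the algorithm returns the origin, since every other participant has an earlier neighbour. Only its cost needs analysis.

## 5. Analysing the RW model

In this section, we locate the RW threshold up to a constant factor. Let τ be the first time the walk is in $V_D$. By Lemma 3 and (4), for 1 ≤ D ≤ Δ and T ≤ n/2,

$$P(\tau>T)\le O((T\Delta/n)^2)+e^{-T/288}+e^{-cTD^{-a}}.\tag{5}$$

**Theorem 1 (Upper bound for RW).** *For every ε > 0, Algorithm 1 with $D=n^{1/\gamma}$ finds the origin using $O_\varepsilon(n^{1/\gamma})$ queries, with probability at least 1 − ε.*

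*Proof.* Step 1 costs $|V_D|\asymp D$. By (5), $\tau=O_\varepsilon(D^a)$ with probability at least 1 − ε/2. The descent costs at most the volume of the nodes visited up to time τ. By Lemma 1(ii), this is $O_\varepsilon(D)$, except with a further probability ε/2. □

**Theorem 2 (Lower bound for RW).** *For every ε > 0 there is κ > 0 with the following property. If $1\le q\le\kappa n^{1/\gamma}$, every algorithm with q queries has delay at least κL(q), with probability at least 1 − ε.*

*Proof.* Put $D=\delta(n/q)^{1/(1+a)}$ and $T=\lceil KD^a\rceil$. We will choose K large, then δ small, then κ small. For κ ≤ 1,

$$D^a=\delta^aL(q),\qquad qD^{1+a}/n=\delta^{1+a},\qquad q/D\le\kappa/\delta.$$

By (5), $P(\tau>T)\le O(K^2\delta^{2a})+e^{-cK}+o(1)$. By (1) and (3), $P(\tau\le\kappa L(q))=O(\kappa\delta^{-a})+o(1)$. It remains to show that the algorithm is unlikely to query the set Y of nodes visited before τ.

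Run the algorithm on the first-visit times computed from the part of the walk from τ onwards. Let Q be the set it queries. These times are correct outside Y. So if Q ∩ Y = ∅, the real run also queries exactly Q.

For $h\in V_D$, let $Y_h$ be the set of nodes that a walk from h visits in steps 1, …, T, before it re-enters $V_D$. Given G, reversibility shows that the cascade begins with a path $x_0,\dots,x_t=h$ with probability $d_h/(nd_{x_0})$ times the probability that a walk from h follows the reversed path. Given G, τ = t and the endpoint h, the set Q is independent of this path. Summing over t and h gives

$$P(\tau\le T,\ Q\cap Y\ne\emptyset\mid G)\le T\sum_{h\in V_D}\frac{d_h}{n}\max_{|Q'|\le q}P(Y_h\cap Q'\ne\emptyset\mid G).\tag{6}$$

Let $\eta_h$ be the probability, given G, that two independent copies of $Y_h$ intersect. For $v\in Q'$, let $p_v$ be the probability that v is the least node of $Y_h\cap Q'$. Then $\sum_vp_v^2\le\eta_h$. By Cauchy–Schwarz, the maximum in (6) is at most $\sqrt{q\eta_h}$.

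To bound $E\eta_h$, expose the two copies in turn. The first pairs at most two half-edges of h, and its expected volume is $O(TD^{1-a})$ by (2). Unless the second starts along one of those half-edges, it can enter the first only through one of its at most T draws. Hence

$$E\eta_h\le 2/D+O(T^2D^{1-a}/n).$$

Since $T\,\mathrm{vol}(V_D)/n=O(K)$, Jensen's inequality bounds the expectation of (6) by

$$O\Big(K\sqrt{\kappa/\delta+K^2\delta^{1+a}}\Big).$$

Choosing K, δ and κ in the stated order makes the total error less than ε. □

## 6. Analysing the SI model

In this section, we locate the SI threshold. It is lower than the RW threshold because a hub is usually infected by another hub, which Algorithm 1 tries early. The lower bound is harder to prove, because early nodes keep spreading after a hub is reached.

After j draws, the infected nodes have

$$A_j=\mathrm{vol}(\{v_1,\dots,v_j\})-2(j-1)$$

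unpaired half-edges. A uniformly random one produces the next draw. Given all the draws, the waiting times between them are independent exponentials with rates $A_j$. While the draws are distinct, $A_j\ge\max\{j+2,s_j/3\}$, so the cascade does not stop.

### 6.1. The cost of descending

**Theorem 3 (Upper bound for SI).** *W.h.p., Algorithm 1 with $D=\sqrt n/\ln^{4/a}n$ finds the origin using $n^{(3-\gamma)/2}(\ln n)^{O(1)}$ queries.*

*Proof.* Step 1 is within this budget by (1). Let $v_\sigma$ be the first draw in $V_D$. By (4) and Lemma 1(i), w.h.p. $\sigma\le\omega D^a$ and $v_1,\dots,v_\sigma$ are distinct. Since $s_i^a\le\sum_{k\le i}d_{v_k}^a$, Lemma 2 gives

$$c_0(i/\omega)^{1/a}\le s_i\le(i\ln^3n)^{1/a}\qquad(i\le\sigma).\tag{7}$$

In particular, $s_\sigma=o(\sqrt n)$. So w.h.p. no two remaining half-edges of these nodes are matched to each other. Then the only earlier neighbour of $v_i$ is the node that infected it, which we call its parent. The descent therefore follows the infection path of $v_\sigma$.

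Condition on draws $v_1,\dots,v_\sigma$ with the properties above, leaving the other pairs unexposed. The half-edge producing each draw is still uniform among those available. For 1 < i < σ, consider the fraction of available half-edges that belong to $v_i$ or its descendants. It is a martingale, because a new node of degree d adds d − 2 to this group with probability equal to the current fraction.

So, given the history up to $v_i$, this node lies on the path with probability $(d_{v_i}-1)/A_i\le3d_{v_i}/s_i$. These bounds sum to at most $3\ln s_\sigma$. Thus the path has O(ln n) nodes in expectation, and at most $\ln^2n$ w.h.p.

Put $y_i=i^{1/a}/\ln^{5/(1-a)}n$. By (7) and Lemma 2(i), the parent of $v_i$ has degree below $y_i$ with probability at most

$$\frac{3y_i^{1-a}\sum_{k<i}d_{v_k}^a}{s_{i-1}}=O\Big(\frac{\omega^{1/a}}{\ln^2n}\Big).$$

The expected number of path nodes with such a parent is therefore o(1).

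By (3) and the Chernoff bound, w.h.p. every node u has $O(d_ux^{-a}+\ln n)$ neighbours in $V_x$, for all x > 0. The scan at a path node $v_i$ with i > 1 then costs

$$O(s_iy_i^{-a}+\ln n)\le i^{(1-a)/a}(\ln n)^{O(1)}\le n^{(1-a)/2}(\ln n)^{O(1)}.$$

The last scan costs $s_1=(\ln n)^{O(1)}$. □

### 6.2. A hub takes over the cascade

We now prepare the lower bound. Fix $0\le\theta<(1-a)/2$ and ε > 0, and let $q=\lfloor n^\theta\rfloor$. Put

$$j_0=\lceil n^{-\varepsilon}L(q)\rceil+1,\quad j_1=n^{-\varepsilon/2}L(q),\quad x_j=(\omega j)^{1/a},\quad J=(\ln n)^{2/(1+a)}.$$

Let 𝒟 be the set of powers of two in $[Jx_{j_0},2Jx_{j_1}]$. Since (1 − θ)/(1 + a) > 1/2, we may decrease ε so that $j_0\ge n^{a/2}$. Then every D ∈ 𝒟 satisfies

$$D\ge\sqrt n,\qquad qD^{1+a}/n\le n^{-\varepsilon}.\tag{8}$$

In particular, D = o(Δ).

Fix D ∈ 𝒟 and put $\rho=\omega^2(\ln n/D)^{1-a}$. The *prelude* is the cascade up to its first infection in $V_D$. Let H be that node of $V_D$, and let Y be the set of nodes infected before it. A prelude is *regular* if H exists and:

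- **(R1)** every firing infects a new node or goes backwards along an edge that has carried the infection;
- **(R2)** $|Y|\le D^a$, $\sum_{y\in Y}d_y^a\le D^a\ln^3n$, and the origin has degree at most ln n;
- **(R3)** for all j ≤ |Y|, the first j infected nodes have volume at least $c_0(j/\omega)^{1/a}$.

Given G, regularity depends only on the origin and the sequence of fired half-edges.

At time $t_H$, define new weights w′. An unfired half-edge at Y gets its remaining waiting time. A fired half-edge gets a fresh Exp(1) weight. All others keep their weights. If H does not exist, all weights are fresh. By memorylessness, the weights w′ are independent Exp(1) variables, independent of G and the prelude.

Let dist(U, v) be the least w′-length of a path from U to v, where each step pays the weight of the half-edge by which it leaves. Then

$$t_v=t_H+\mathrm{dist}(Y\cup\{H\},v)\qquad(v\notin Y).\tag{9}$$

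We say that a *takeover* occurs at D if the prelude is regular, $|Y|\ge j_0-1$, $t_H\le\ln^2n$, and

$$\mathrm{dist}(H,z)=\mathrm{dist}(Y\cup\{H\},z)\le\rho\qquad\text{for all }z\in V_D.\tag{10}$$

**Lemma 4 (Takeover).** *W.h.p. a takeover occurs at some D ∈ 𝒟.*

*Proof.* **Step 1: an unusually large hub appears.** Since $j_1=o(n/\Delta)$, the first $j_1$ draws take place and are distinct w.h.p. Call $j\in[j_0,j_1]$ *open* if $s_{j-1}\le x_j$. By Lemma 1(ii), each j fails to be open with probability O(1/ω). Applying Markov's inequality to the sum of 1/j over these failures shows that w.h.p.

$$\sum_{j\text{ open}}1/j\ge(\varepsilon/5)\ln n.$$

Let σ be the first open j with $d_{v_j}\ge2Jx_j$. At an open j, no node of that degree has been reached. By (4), the conditional probability $p_j$ of success is then at least $c/(J^a\omega j)$. Put $p_j=0$ for all other j.

Since 2a/(1 + a) < 1, we have $\ln n/(J^a\omega)\to\infty$. So $\sum_jp_j\to\infty$ in probability. The process $\mathbf 1\{\sigma>j\}\exp(\sum_{i\le j}p_i)$ is a supermartingale, and hence σ exists w.h.p.

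Let D be the power of two in $[Jx_\sigma,2Jx_\sigma)$. Then $H=v_\sigma$, $|Y|=\sigma-1\le D^a$ and $\mathrm{vol}(Y)\le x_\sigma\le D/J$. The prelude is regular w.h.p. by distinctness, Lemma 2 and (1). Also, $A_j\ge j+2$ gives $t_H$ a conditional mean of at most ln n, so $t_H\le\ln^2n$ w.h.p.

**Step 2: all of $V_D$ is infected by time $t_H+\rho$.** Let $m=\lceil4M\ln n/D\rceil=O(\sqrt n\ln n)$. We have W(j/ω)/j → ∞ uniformly for σ ≤ j ≤ m. So Lemma 2(ii) gives

$$A_j\ge\tfrac12\max\{D,c_0W(j/\omega)\}\qquad(\sigma\le j\le m).$$

Thus m draws take place, and they contain $V_D$ by Lemma 2(iii). Given the draws, the expected time from draw σ to draw m is at most

$$C\sum_{j\le m}\left(\frac1{\max\{D,(j/\omega)^{1/a}\}}+\frac{\omega^a}{n^{1-a}j^a}\right)=O\big(\omega D^{a-1}+\omega(m/n)^{1-a}\big)=O(\rho/\omega).$$

By Markov's inequality, this time is at most ρ w.h.p.

**Step 3: Y is too slow to matter for $V_D$.** Condition only on the history up to the stopping time $t_{v_\sigma}$. Let Y spread under w′, ignoring the exposed edge to H. By Lemma 1(ii), w.h.p. its next σ draws have total degree at most $x_\sigma<D$.

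In that case none of these draws is in $V_D$, and they occur at rate at most $2x_\sigma$. A sum of σ standard exponentials exceeds σ/2 w.h.p. So w.h.p. these draws take time at least

$$\frac{\sigma}{4x_\sigma}=\frac{x_\sigma^{a-1}}{4\omega}\ge\frac{(J/D)^{1-a}}{4\omega}>\rho.$$

The last inequality holds because J/ln n is a positive power of ln n.

Hence w.h.p. every path from Y to $V_D$ that avoids H is longer than ρ. Together with Step 2, this gives (10). □

### 6.3. What one query can see

Fix D ∈ 𝒟. For $v\in V_D$, put $R_v=\emptyset$. For any other v, let $R_v$ be the set of nodes that have a path to v inside $V\setminus V_D$ of length at most $\mathrm{dist}(V_D,v)+\rho$. This set contains v and depends only on G and w′.

**Lemma 5 (Uninformative answers).** *If a takeover occurs at D and $R_v\cap Y=\emptyset$, then v ∉ Y and $t_v=t_H+\mathrm{dist}(H,v)$.*

*Proof.* For $v\in V_D$, use (9) and (10). Otherwise $v\in R_v$, so v ∉ Y. Suppose that a shortest path in (9) starts at y ∈ Y and is shorter than dist(H, v).

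The path avoids $V_D$. Otherwise, by (10), we could replace its initial part by a path from H of the same length. Also by (10), its length is less than $\mathrm{dist}(H,v)\le\rho+\mathrm{dist}(V_D,v)$. So $y\in R_v$, a contradiction. □

To expose $R_v$ for $v\notin V_D$, exchange the two weights on every edge. This preserves the joint law of G and w′. Then run an SI process from v in which the nodes of $V_D$ do not transmit, and stop it ρ time units after it first reaches $V_D$. The nodes it infects outside $V_D$ form $R_v$.

Put $N=\exp(\omega^3\ln^{1-a}n)=n^{o(1)}$. We call $R_v$ *small* if the draws u of this process satisfy

$$d_v^a+\sum_u\min(d_u,D)^a\le ND^a.\tag{11}$$

In that case $\sum_{z\in R_v}d_z^a\le ND^a$. Moreover, at most $ND^a$ edges are exposed, and at most N of them meet $V_D$. The empty sets $R_v$ also count as small.

**Lemma 6 (Smallness).** *W.h.p. $R_v$ is small for every v and every D ∈ 𝒟.*

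*Proof.* Fix D and $v\notin V_D$, and let $k_0=\lceil D^a\ln^2n\rceil$. The following statements hold together, except with probability $e^{-c\ln^2n}$.

First, by (4), the process reaches $V_D$ or stops within $k_0$ draws.

Second, by (2), (3) and the Chernoff bound, the first k draws satisfy

$$d_v+\sum\min(d_u,D)\le CkD^{1-a},\qquad \sum\min(d_u,D)^a\le Ck\ln n$$

for all $k_0\le k\le n/2$. The first expression bounds the rate at which draws occur.

Third, for all $k_0\le k\le n/4$, passing from draw k to draw 2k takes time at least $cD^{a-1}$. This follows from the rate bound, because k standard exponentials sum to at least k/2 except with probability $e^{-ck}$.

So the total number of draws is at most $k_0\,2^{1+\rho D^{1-a}/c}$. Since $\rho D^{1-a}=\omega^2\ln^{1-a}n$, inequality (11) follows. A union bound over v and D finishes the proof. □

### 6.4. A birthday bound for many preludes

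The algorithm knows G, so we must rule out even one node v whose set $R_v$ is likely to meet Y. For $h\in V_D$, define

$$\phi_h(v)=\mathbf 1\{R_v\text{ is small}\}\;P(\text{regular prelude},\ H=h,\ Y\cap R_v\ne\emptyset\mid G,w').$$

**Lemma 7 (No good query).** *For every fixed integer r ≥ 1, uniformly in D ∈ 𝒟,*

$$\sum_{h\in V_D}E\max_v\phi_h(v)\le n^{1/r+o(1)}\,\frac{D^{1+a}}n.$$

*Proof.* Fix h and $v\notin V_D$. Run r independent preludes on the same G, independently of w′. Call one *successful* if it is regular, ends at h and meets $R_v$. Then $E[\phi_h(v)^r]$ is the probability that $R_v$ is small and all r preludes are successful.

Expose $R_v$ first, and then the preludes in turn. Abandon a prelude as soon as it violates (R1), (R2) or (R3). Each prelude then makes at most $2D^a$ draws, so (3) applies throughout.

Suppose that $R_v$ is small and the preludes so far were successful. Let Z be the union of $R_v$ and their sets Y. Every node of Z has degree below D, so

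$$\sum_{z\in Z}d_z^a\le rND^a,\qquad \sum_{z\in Z}d_z\le rND.\tag{12}$$

All exposed edges have both ends in $Z\cup V_D$, and at most N + r of them meet $V_D$.

To succeed, the next prelude must enter Z. Its first node in Z must be a draw, so it equals a given z with probability at most $2D^ad_z/n$. Condition on the history up to that moment. The prelude can then reach h in two ways.

- **Case 1: by a new draw.** This has probability at most $2D^ad_h/n$.

- **Case 2: along a previously exposed edge.** One of at most N + r specified half-edges must fire. Consider the prelude's i-th firing, occurring after z is infected, and let j nodes be infected just before it. By (R1), i − 1 ≤ 2(j − 1). Hence j ≥ i/2, and at least a third of the half-edges of infected nodes are unfired. The firing half-edge is uniform among these. By (R3), a specified half-edge therefore fires with total probability at most
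$$\sum_{i\ge1}\frac{3}{\max\{d_z,\ c_0(i/(2\omega))^{1/a}\}}=O(\omega d_z^{a-1}).$$

Summing over z and using (12), the conditional probability of success is at most

$$\sum_{z\in Z}\frac{2D^ad_z}{n}\left(\frac{2D^ad_h}{n}+O\big((N+r)\omega d_z^{a-1}\big)\right)\le b_h,$$

where $b_h$ is a deterministic quantity of the form

$$b_h=n^{o(1)}\left(\frac{D^{1+2a}d_h}{n^2}+\frac{D^{2a}}n\right).$$

Thus $E[\phi_h(v)^r]\le b_h^r$, and Jensen's inequality gives

$$E\max_v\phi_h(v)\le\Big(\sum_vE[\phi_h(v)^r]\Big)^{1/r}\le n^{1/r}b_h.$$

By (1), $\sum_hb_h\le n^{o(1)}(D^{1+a}/n+D^{a-1})$. The first term dominates because $D\ge\sqrt n$. □

### 6.5. The lower bound

**Theorem 4 (Lower bound for SI).** *Fix 0 ≤ θ < (3 − γ)/2 and ε > 0. Every algorithm with $q=\lfloor n^\theta\rfloor$ queries has delay at least $n^{-\varepsilon}L(q)$ w.h.p. In particular, it finds the origin with probability o(1).*

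*Proof.* Fix D ∈ 𝒟. For $h\in V_D$ and t ≥ 0, let Q(h, t) be the set that the algorithm queries when each node v answers t + dist(h, v). This set has at most q nodes and is determined by G, w′, h and t.

Suppose that a takeover occurs at D, and that $R_v\cap Y=\emptyset$ for every $v\in Q(H,t_H)$. By Lemma 5 and induction on the queries, the real run queries exactly $Q(H,t_H)$. It never queries Y, so its delay is at least $|Y|\ge n^{-\varepsilon}L(q)$.

By Lemmas 4 and 6, it now suffices to bound the probability of the following event $\mathcal E_D$: the prelude is regular, $t_H\le\ln^2n$, and Y meets a small $R_v$ with $v\in Q(H,t_H)$.

Condition on G, w′, the origin and the sequence of firings of a regular prelude. Then $t_H$ is a sum of independent exponentials. The first has rate at most ln n by (R2), so $t_H$ has density at most ln n. Consequently,

$$P(\mathcal E_D\mid G,w')\le\ln n\int_0^{\ln^2n}\sum_{h\in V_D}\sum_{v\in Q(h,t)}\phi_h(v)\,dt\le q\ln^3n\sum_{h\in V_D}\max_v\phi_h(v).$$

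Lemma 7 and (8) give $P(\mathcal E_D)\le n^{1/r-\varepsilon+o(1)}$. Choose r > 1/ε and sum over the O(ln n) values of D. □

## 7. Summary and discussion

We have determined how much delay a query budget can remove for RW and SI cascades on power-law configuration models. The random walk sampler of [1] can be improved by a polynomial factor, by following the largest hubs. Beyond that, adaptive use of time stamps gains at most a constant factor for RW and a subpolynomial factor for SI, until the budget reaches the threshold. The delay then falls from a power of n to zero.

Both thresholds have a simple reading. Finding the first infected hub of degree at least D costs about $n/D^{\gamma-1}$ queries. Finding who infected it costs about D queries for RW, where any neighbour may be responsible. For SI it costs about $D^{3-\gamma}$, because the likely candidates are the neighbours of comparable degree. Balancing the two costs gives $n^{1/\gamma}$ and $n^{(3-\gamma)/2}$. Theorems 2 and 4 show that no other way of using the stamps improves these exponents.

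The results have several limitations. They concern the configuration multigraph, and they describe the typical delay rather than the expected reward. The upper bounds use the topology, so a crawler that must also discover it may need more queries. Theorem 4 assumes that a query returns a clock time. It covers algorithms that only compare infection order, but not an oracle that reports a node's exact rank among all participants. We have not treated the independent cascade model, the third model of [1].

## Appendix A. Notations

| Sign | Description |
|---|---|
| a, ω | γ − 2 and $(\ln\ln n)^2$ |
| M, Δ | Number of half-edges and maximum degree |
| $V_x$, vol(U) | Nodes of degree at least x, and total degree of U |
| L(q) | $(n/q)^{a/(1+a)}$ |
| $v_j$, $s_j$ | The j-th draw, and total degree of the first j draws |
| $A_j$ | Unpaired half-edges at infected nodes after j draws |
| H, Y | First infected node of $V_D$, and the nodes infected before it |
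| ρ | $\omega^2(\ln n/D)^{1-a}$ |
| $R_v$ | Nodes whose early infection can affect $t_v$ after a takeover |
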